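\documentclass{eptcs}
\providecommand{\event}{Preprint}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\cl}{\mathrm{cl}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}

\title{Smallest Bisimilar Models and Entropy for LFD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{Smallest Bisimilar Models and Entropy for LFD}
\def\authorrunning{}
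\begin{document}
\maketitle

\begin{abstract}
Models of the logic of functional dependence (LFD) cannot be minimised by identifying bisimilar assignments. We ask how many assignments are needed in a model bisimilar to a given one that has $k$ variables and $m$ bisimulation types, over an arbitrary relational vocabulary. For fixed $k$ we show that polynomially many in $m$ suffice, and we study the optimal degree $c(k)$. It is $1,2,4$ for $k=1,2,3$, and it always lies between $2^{k-1}$ and $2\cdot k!$. The doubling does not continue: a non-Shannon information inequality gives $c(k)>2^{k-1}$ for $k\geq 11$, and $c(k)=\Omega(2.06^k)$. By contrast, the degree is exactly $k$ if all dependence is unary, and less than $2^k$ if all dependence is global. For an explicit family of models attached to any set of global dependencies, we characterize the degree by entropy and deduce that it is undecidable whether it is at most a given integer.
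\end{abstract}

\section{Introduction}
The logic of functional dependence LFD of Baltag \& van Benthem \cite{BvB} is interpreted on dependence models. Such a model is a relational structure with a team of admissible assignments, which we think of as the rows of a table. The atom $D_Xy$ is true at a row if its values on $X$ leave only one possible value for $y$. Dependence is therefore \textit{local}: different rows may obey different dependencies. Koudijs \cite{Kou} introduced dependence bisimulations for LFD and proved the finite model property. His proof turns an infinite tree model into a finite model that is \textit{bisimilar} to it. We ask how small a bisimilar model can be.

In basic modal logic one identifies bisimilar states, so a model with $m$ bisimulation types shrinks to $m$ states. This fails for tables. Consider the following one, with no predicates:
\begin{center}
\begin{tabular}{|c|c|c|}
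\hline
$x$ & $y$ & $z$\\
\hline
0 & 0 & 0\\
0 & 1 & 1\\
1 & 0 & 1\\
1 & 1 & 0\\
\hline
\end{tabular}
\end{center}
At each row, any two variables determine the third and no single variable determines another. All four rows are bisimilar. Yet in any bisimilar table $x$ takes at least two values, each in at least two rows, so four rows are needed for this single type.

Let $c(k)$ be the infimum of the numbers $c$ such that every model with $k$ variables and $m$ bisimulation types is bisimilar to one with $O(m^c)$ rows. The implied constant may depend on $k$ and $c$, but not on the vocabulary. We prove that
\[2^{k-1}\;\leq\;c(k)\;<\;2\cdot k!\,,\]
with equality on the left for $k\leq 3$. These values suggest that $c(k)=2^{k-1}$, but that is false for every $k\geq 11$. Using the information inequality of Zhang and Yeung \cite{ZY}, we show that $c(k)=\Omega(2.06^k)$.

Two restrictions show where the cost comes from. If all dependencies follow from ones of the form $D_xy$, the degree is exactly $k$. If all rows obey the same dependencies, it lies between $3^{\lfloor k/3\rfloor}$ and $2^k-1$. So locality raises the degree by a factor exponential in $k$. Finally, we prescribe a set of global dependencies and require $q$ colours to occur among the rows sharing any tuple of values that is not a key. We determine the exponent in $q$ of the smallest such table in terms of entropy. With a theorem of Yashfe \cite{Yas}, it follows that comparing this exponent with a given integer is undecidable when $k$ is part of the input.

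The construction in \cite{Kou} uses Herwig's theorem. For fixed $k$ its size bound is an iterated exponential in the number of types, or a single exponential if one goes through the modal semantics. For the guarded fragment, B\'ar\'any, Gottlob and Otto \cite{BGO} reconstruct polynomial-size models from bisimulation invariants over a fixed signature, and Fiuk \cite{Fiuk} gives sharp bounds in terms of formula length. Dependence atoms are not guarded, and the reduction of LFD to the guarded fragment in \cite{BCK} returns to dependence models through an infinite unravelling. So these bounds do not carry over.

Our construction borrows bounded time-stamps from distributed computing \cite{IL} and replicated shares from secret sharing \cite{ISN}. Tournaments like the one we use have served to build finite models in \cite{FKM}, and the case without dependence is related to weakly private secret sharing \cite{BIKL}. Entropy is an established tool for bounding the \textit{largest} size of a query result under global dependencies \cite{GT}, where the Zhang--Yeung inequality also plays a role \cite{ANS}. Kupavskii and Terekhov \cite{KT} connect closure systems and almost entropic matroids to growth exponents in extremal set theory. Section 5 applies the method of this line of work to our problem. Sections 3 and 4 deal with the additional difficulty that rows with different dependencies have to share values.

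\section{Preliminaries}
Fix a set $V$ of $k\geq1$ variables. The relational vocabulary is arbitrary and may vary from one model to another.

\begin{definition}{(\textbf{Dependence Models})}
A \textit{dependence model} is a pair $\mathbb{M}=(M,A)$, where $M$ is a relational structure and $A\subseteq M^V$ is a non-empty \textit{team}. Its members are called \textit{rows}. We write $s=_Xs'$ if $s\restriction X=s'\restriction X$. The formulas of LFD are built from atoms $P\mathbf{x}$ and $D_Xy$ by Boolean connectives and modalities $\mathbb{D}_X$. Here $\mathbb{D}_X$ is the box modality for $=_X$, and $s\models D_Xy$ iff every $s'\in A$ with $s'=_Xs$ has $s'(y)=s(y)$.
\end{definition}

We assume that no variable is constant on the team. This is harmless: constant columns can be set aside and restored afterwards, and our upper bounds increase with $k$.

A \textit{closure system} is a family $\cL$ of subsets of $V$ that contains $\emptyset$ and $V$ and is closed under intersection. Its members are called \textit{closed}, and $\cl(X)$ is the least closed superset of $X$. A set $X$ is a \textit{key} if $\cl(X)=V$. Put $\cL|Z:=\{Y\in\cL\mid Y\subseteq Z\}$. Two closure systems $\cL,\cL'$ \textit{agree on} $Z$ if both contain $Z$ and $\cL|Z=\cL'|Z$. Each row $s$ has a closure system $\cL_s$, with closure operator $\cl_s(X)=\{y\mid s\models D_Xy\}$.

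\begin{definition}{(\textbf{Bisimulation})}
A \textit{bisimulation} between two dependence models is a non-empty relation between their teams such that related rows satisfy the same atoms $P\mathbf{x}$ and $D_Xy$, and the usual back and forth clauses hold for every relation $=_X$. The \textit{bisimulation types} of $\mathbb{M}$ are the classes of the largest bisimulation between $\mathbb{M}$ and itself.
\end{definition}

This is the formulation of Gr\"adel and P\"utzst\"uck \cite{GP}. It is equivalent to that of dependence bisimulations \cite[Section 3]{Kou}.

\subsection{Patterns}
The bisimulation types of a model form an abstract structure, similar to the type models and general relational models of \cite{BvB}.

\begin{definition}{(\textbf{Patterns})}
A \textit{pattern} $\fP$ consists of a finite non-empty set $T$ of \textit{types}, a closure system $\cL_t$ with operator $\cl_t$ for each $t\in T$, and an equivalence relation $\sim_X$ on $T$ for each $X\subseteq V$, such that:
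\begin{itemize}
\item[(P1)] $\sim_\emptyset$ is total, $\sim_V$ is equality, and $t\sim_Yu$ implies $t\sim_Xu$ for all $X\subseteq Y$;
\item[(P2)] if $t\sim_Xu$ and $Z=\cl_t(X)$, then $t\sim_Zu$ and $\cL_t,\cL_u$ agree on $Z$. In particular $\cl_u(X)=Z$.
\end{itemize}
The pattern is \textit{unary} if every $\cL_t$ is closed under unions, and \textit{global} if all $\cL_t$ are equal.
\end{definition}

\begin{definition}{(\textbf{Realizations})}
A \textit{realization} of $\fP$ is a team $A$ with a map $\tp:A\to T$ such that for all $s,s'\in A$, $u\in T$ and $X\subseteq V$:
\begin{itemize}
\item[(R1)] if $s=_Xs'$, then $\tp(s)\sim_X\tp(s')$;
\item[(R2)] if $\tp(s)\sim_Xu$, then some row of type $u$ agrees with $s$ on $X$;
\item[(R3)] $\cL_s=\cL_{\tp(s)}$.
\end{itemize}
We write $N(\fP)$ for the least number of rows in a realization.
\end{definition}

\begin{proposition}\label{prop:patterns}
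If $\mathbb{M}$ has finitely many bisimulation types, they form a pattern $\fP(\mathbb{M})$, and $N(\fP(\mathbb{M}))$ is the least number of rows in a model bisimilar to $\mathbb{M}$. Conversely, every pattern with a finite realization is isomorphic to $\fP(\mathbb{M})$ for a finite model $\mathbb{M}$ over a finite vocabulary.
\end{proposition}
\begin{proof}
Let $\cL_t$ be the common closure system of the rows of type $t$. Put $t\sim_Xu$ if some row of type $t$ agrees on $X$ with a row of type $u$. By the forth clause every row of type $t$ then does so, whence $\sim_X$ is transitive. Condition (P1) is clear. For (P2), if $s=_Xs'$ and $Z=\cl_s(X)$, then $s=_Zs'$, so $s$ and $s'$ have the same $=_Y$-class for every $Y\subseteq Z$.

In a model bisimilar to $\mathbb{M}$, each row is related to rows of exactly one type of $\mathbb{M}$. This makes its team a realization. In the other direction, take a realization and rename its values so that different variables have disjoint ranges. Let $P$ hold of the tuples $s(\mathbf{x})$ for which $P\mathbf{x}$ is true in $\mathbb{M}$ at type $\tp(s)$. If $s(\mathbf{x})=s'(\mathbf{y})$, then $\mathbf{x}=\mathbf{y}$, and by (R1) the types of $s$ and $s'$ give $P\mathbf{x}$ the same truth value. So each row satisfies exactly the relational atoms of its type. By (R1)--(R3), having the same type is a bisimulation with $\mathbb{M}$.

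For the last claim, again make the ranges disjoint, and for each $t$ interpret a $k$-ary predicate by the rows of type $t$. Two rows are then bisimilar iff they have the same image under $\tp$. By (R1) and (R2), the relations $\sim_X$ are the given ones.
\end{proof}

\begin{definition}{(\textbf{Degrees})}
Let $c(k)$ be the infimum of all $c$ such that $N(\fP)=O(|T|^c)$ as $\fP$ ranges over the patterns on $k$ variables. Define $c_{un}(k)$ and $c_{gl}(k)$ in the same way for unary and for global patterns.
\end{definition}

We will see that every pattern has a finite realization, so this agrees with the definition in the introduction. All our lower bounds use the following way of adding types.

\begin{definition}{(\textbf{Colouring})}
The pattern $\fP[q]$ has the types $(t,i)$ with $t\in T$ and $1\leq i\leq q$, and $\cL_{(t,i)}:=\cL_t$. We put $(t,i)\sim_X(u,j)$ iff $t\sim_Xu$ and, in case $\cl_t(X)=V$, also $i=j$.
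\end{definition}

\section{Polynomial Model Property}
The unravelling of \cite{BvB} passes from one row to the next by keeping the values on a closed set and replacing all others by new objects. We do the same with a finite stock of values. Each new value will carry a header recording the type of the row in which it was created. If $D_Xy$ holds, the values on $X$ must determine the whole value of $y$, including its header. So new values must also encode parts of older ones, and we have to keep this information from piling up. The next definition isolates the linear algebra that is needed.

For a family $L=(L_x)_{x\in V}$ of subspaces of $\F^d$, write $L_X:=\sum_{x\in X}L_x$.

\begin{definition}{(\textbf{Linear Strategy})}
Let $\mathcal{C}$ be a class of closure systems on $V$. A \textit{strategy of dimension $d$} for $\mathcal{C}$ is a non-empty set $\cS$ of pairs $(\cL,L)$, where $\cL\in\mathcal{C}$ and $L$ is a family of subspaces of $\F^d$, such that for every $(\cL,L)\in\cS$:
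\begin{itemize}
\item[(S1)] $L_X=L_{\cl(X)}$ for all $X\subseteq V$;
\item[(S2)] if $\cL'\in\mathcal{C}$ agrees with $\cL$ on $Z\neq V$, then there are $(\cL',L')\in\cS$ and $\ve\in\F^d\setminus L_Z$ with $L'_x=L_x$ for all $x\in Z$ and $\ve\in L'_x$ for all $x\notin Z$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:real}{\textbf{Realization Lemma}}\\
If $\mathcal{C}$ has a strategy of dimension $d$, then every pattern with $m$ types whose closure systems lie in $\mathcal{C}$ has a realization with at most $Cm^d$ rows, where $C$ depends only on $k$ and $d$.
\end{lemma}
\begin{proof}
By a theorem of Erd\H{o}s \cite{Erd}, there is a finite tournament $\Theta$ in which every set of at most $k$ vertices is beaten by a common vertex. We call its vertices \textit{stamps}. A \textit{layout} is a family $E=(E_x)_{x\in V}$, where each $E_x$ is a list of linearly independent vectors in $\F^d$. The number $\kappa$ of layouts depends only on $k$ and $d$. A \textit{header} is a triple $(\theta,t,E)$ of a stamp, a type and a layout. Identify the headers with distinct elements of an $\F$-vector space $\Sigma$ with $|\Sigma|\leq2|\Theta|\kappa m$.

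A \textit{state} is a triple $(t,E,f)$, where $f:\F^d\to\Sigma$ is linear and the spaces $L_x$ spanned by the lists $E_x$ satisfy $(\cL_t,L)\in\cS$. Its \textit{row} $s$ assigns to $x$ the list $f(E_x)$ of elements of $\Sigma$. There are at most $\kappa|\Sigma|^d$ such rows.

Suppose that every value of $s$ begins with a header. Let $Z\in\cL_t\setminus\{V\}$ and $t\sim_Zu$. A \textit{move along $(Z,u)$} leads to a state $(u,E',f')$ obtained as follows.
\begin{itemize}
\item[(i)] By (P2), $\cL_u$ agrees with $\cL_t$ on $Z$. Take $L'$ and $\ve$ from (S2).
\item[(ii)] For $x\in Z$ put $E'_x:=E_x$. For $x\notin Z$ let $E'_x$ be a basis of $L'_x$ beginning with $\ve$.
\item[(iii)] Choose a stamp $\theta$ that beats the stamps in the leading headers of all $k$ values of $s$.
\item[(iv)] Choose a linear $f'$ that agrees with $f$ on $L_Z$ and has $f'(\ve)=(\theta,u,E')$. This is possible as $\ve\notin L_Z$.
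\end{itemize}
The new row agrees with $s$ on $Z$. The variables outside $Z$ are \textit{rewritten}: their values now begin with $(\theta,u,E')$, so by (iii) they have all changed. An \textit{initial move} is defined in the same way with $Z=\emptyset$, starting from any member of $\cS$ and using any type $u$ and any stamp. A \textit{run} is an initial move followed by finitely many moves. Let $A$ be the set of rows of the last states of all runs.

\medskip\noindent
\textit{Claim.} If two runs end with types $t,t'$ and rows $s=_Xs'$, then $t\sim_Xt'$ and $s=_{\cl_t(X)}s'$.

\medskip
This is trivial for $X=\emptyset$. Otherwise consider the last move of the first run that rewrites a variable in $X$. Let it lead to the state $(t^*,E^*,f^*)$ and use the stamp $\theta$. Put $Z:=\cl_{t^*}(X)$. Every later move is along a closed set containing $X$. By induction, using (P1) and (P2), all later types are $\sim_X$-equivalent to $t^*$ and give $X$ the closure $Z$. So no variable of $Z$ is rewritten later. Thus
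\begin{equation}\label{eq:run}
t\sim_Xt^*,\qquad\cl_t(X)=Z,\qquad s(y)=f^*(E^*_y)\ \textrm{ for all }y\in Z.
\end{equation}
The header $(\theta,t^*,E^*)$ is among the leading headers of $s\restriction X$. By (iii), its stamp beats the stamp of every other leading header there. At most one header has this property, so it can be read off from $s\restriction X$.

The corresponding move of the second run therefore uses the same header. It leads to a state $(t^*,E^*,g^*)$, and (\ref{eq:run}) holds with $t',s',g^*$ in place of $t,s,f^*$. In particular $t\sim_Xt'$. Let $L^*$ be the family spanned by $E^*$. Since $s=_Xs'$, the linear maps $f^*$ and $g^*$ agree on $L^*_X$, which is $L^*_Z$ by (S1). Hence $s=_Zs'$, proving the claim.

For $X=V$ the claim shows that the last row of a run determines its last type. This defines $\tp$ on $A$. The claim then gives (R1), and $\cl_t(X)\subseteq\cl_s(X)$ for $t=\tp(s)$. Now let $t\sim_Xu$ and $Z=\cl_t(X)$. If $Z=V$, then $u=t$ and $\cl_s(X)=V$, so there is nothing left to prove. Otherwise a move along $(Z,u)$ yields a row of type $u$ that agrees with $s$ exactly on $Z$. This gives (R2) and, taking $u=t$, also $\cl_s(X)\subseteq Z$. Hence (R3) holds.
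\end{proof}

It remains to find strategies. Define $d_0:=0$ and $d_n:=1+nd_{n-1}$, so that $d_n=\sum_{i=1}^nn!/i!<2\cdot n!$.

\begin{lemma}\label{lem:general}{\textbf{Mask Lemma}}\\
The class of all closure systems on $V$ has a strategy of dimension $d_k$.
\end{lemma}
\begin{proof}
A \textit{mask} for $\cL$ is a map $\beta:\{1,\dots,d_k\}\to\cL$ such that
\[|\{i\mid Y\subseteq\beta(i)\}|=d_{k-|Y|}\qquad\textrm{for all }Y\in\cL.\]
Equivalently, $\beta$ takes each value $Y$ exactly $\mu(Y)$ times, where the integers $\mu(Y)$ are defined downwards by
\[\sum_{Y'\in\cL,\;Y'\supseteq Y}\mu(Y')=d_{k-|Y|}.\]
We have $\mu(V)=0$, and we show by downward induction that $\mu(Y)\geq1$ for $Y\neq V$. Every closed proper superset of $Y$ contains $\cl(Y\cup\{x\})$ for some $x\notin Y$. Since $\mu$ is non-negative on these supersets, its sum over them is at most $(k-|Y|)\,d_{k-|Y|-1}=d_{k-|Y|}-1$, as required. The equation for $Y=\emptyset$ shows that the $\mu(Y)$ add up to $d_k$. So masks exist, and every closed set other than $V$ is a value of each mask.

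Let $\ve_1,\dots,\ve_{d_k}$ be the standard basis. To a mask $\beta$ associate the spaces $L_x:=\langle\ve_i\mid x\notin\beta(i)\rangle$, and let $\cS$ consist of all pairs $(\cL,L)$ obtained in this way. Then $L_X=\langle\ve_i\mid X\not\subseteq\beta(i)\rangle$. This gives (S1), because each $\beta(i)$ is closed.

For (S2), let $\cL'$ agree with $\cL$ on $Z\neq V$, and take any mask $\beta'$ for $\cL'$. The maps $i\mapsto\beta(i)\cap Z$ and $i\mapsto\beta'(i)\cap Z$ take values in $\cL|Z$. For each $W\in\cL|Z$, both maps have exactly $d_{k-|W|}$ arguments whose value contains $W$. By downward induction they take each value equally often. After permuting the arguments of $\beta'$, we may therefore assume that the two maps coincide. Then $L'_x=L_x$ for $x\in Z$. Finally take $\ve:=\ve_i$ for an $i$ with $\beta'(i)=Z$.
\end{proof}

\begin{proposition}\label{prop:special}
A single closure system $\cL$ has a strategy of dimension $|\cL|-1$. The class of closure systems that are closed under unions has a strategy of dimension $k$.
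\end{proposition}
\begin{proof}
For the first claim, take a basis $(\ve_Y)$ indexed by $\cL\setminus\{V\}$ and the single family $L_x:=\langle\ve_Y\mid x\notin Y\rangle$. Condition (S1) holds as above, and (S2) holds with $\ve:=\ve_Z$.

For the second, let $\cS$ consist of the pairs satisfying (S1) with $\dim L_Y\leq|Y|$ for all closed $Y$. The zero family qualifies. In (S2) we have $\dim L_Z<k$, so we can pick $\ve\notin L_Z$. Write $\cl'$ for the operator of $\cL'$, and put $L'_x:=\langle\ve\rangle+L_{\cl'(\{x\})\cap Z}$ for $x\notin Z$. As $\cl'$ commutes with unions, $L'_X=\langle\ve\rangle+L_{\cl'(X)\cap Z}$ for all $X\not\subseteq Z$. This gives (S1). For closed $Y\not\subseteq Z$ it also gives $\dim L'_Y\leq1+|Y\cap Z|\leq|Y|$. Subsets of $Z$ are unaffected.
\end{proof}

\begin{proposition}\label{prop:three}
For $k=3$, the class of all closure systems has a strategy of dimension $4$.
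\end{proposition}
\begin{proof}
Let $\cS$ consist of the pairs satisfying (S1) with $\dim L_Y=|Y|+1$ for all $Y\in\cL\setminus\{\emptyset,V\}$. We verify (S2). The case $Z=\emptyset$ will also show that $\cS$ is non-empty. Below, `closed' refers to $\cL'$, and a plane is a subspace of dimension $2$.

($|Z|\leq1$)\quad Take independent vectors $\va,\vb,\ve$, with $L_x=\langle\va,\vb\rangle$ if $Z=\{x\}$. Let $R$ be their span. To the variables outside $Z$ whose singletons are closed, assign distinct planes among $\langle\ve,\va\rangle$, $\langle\ve,\vb\rangle$ and $\langle\ve,\va+\vb\rangle$. To the other variables outside $Z$ assign $R$. Then $L'_X=R$ unless $X$ is empty or a closed singleton. Both requirements on $(\cL',L')$ follow.

($Z=\{x,y\}$)\quad Let $z$ be the third variable. The space $R:=L_Z$ has dimension $3$. Pick $\ve\notin R$. For $w\in Z$, the space $L_w$ is a plane if $\{w\}$ is closed, and is $R$ otherwise. Only sets containing $z$ need to be checked.

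Suppose first that the closure $Y$ of $\{z\}$ has at least two elements. Put $L'_z:=\langle\ve\rangle+L_{Y\cap Z}$, so that $L'_z=L'_Y$. Every $X$ containing $z$ has closure $X\cup Y$, which gives (S1). The only closed set other than $V$ that can contain $z$ is $Y$. If $Y\neq V$, then $Y\cap Z$ is a closed singleton and $\dim L'_Y=3$.

Suppose now that $\{z\}$ is closed. We choose a non-zero $\va\in R$ such that for both $w\in Z$,
\[\va\in L_w\ \textrm{ if }\{w,z\}\textrm{ is closed},\qquad L_w+\langle\va\rangle=R\ \textrm{ otherwise}.\]
For $L_w=R$ this is no restriction. For a plane $L_w$ it prescribes whether $\va$ lies in that plane. If $L_x$ and $L_y$ are both planes, they are distinct because they span $R$, and each of the four prescriptions is met by a non-zero vector. So $\va$ exists. Put $L'_z:=\langle\ve,\va\rangle$. If $\{w,z\}$ is closed, so is $\{w\}=\{w,z\}\cap Z$, and $L'_{\{w,z\}}$ has dimension $3$. Otherwise $\{w,z\}$ is a key and $L'_{\{w,z\}}=\F^4$.
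\end{proof}

\begin{theorem}\label{thm:upper}{\textbf{Polynomial Model Property}}\\
Fix $k$. Every pattern on $k$ variables with $m$ types has a realization with $O(m^{d_k})$ rows, where $d_k<2\cdot k!$. Hence every dependence model with $k$ variables and $m$ bisimulation types is bisimilar to one with $O(m^{d_k})$ rows. The exponent can be replaced by $k$ for unary patterns, by $2^k-1$ for global patterns, and by $2^{k-1}$ if $k\leq3$.
\end{theorem}
\begin{proof}
Apply the Realization Lemma to the strategies of Lemma \ref{lem:general} and Propositions \ref{prop:special} and \ref{prop:three}, and use Proposition \ref{prop:patterns}. For $k\leq2$ every pattern is unary and $k=2^{k-1}$.
\end{proof}

In the tree model built from a type model \cite{BvB,Kou}, path assignments with the same last type are bisimilar. So the theorem also yields the finite model property of LFD without Herwig's theorem.

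\section{Lower Bounds}
We use a pattern in which every possible change of local dependencies occurs. Let $\mathfrak{U}_k$ have all closure systems on $V$ as its types. Put $\cL\sim_X\cL'$ iff $X$ has the same closure in both and they agree on that closure. Fix $q\geq2$. By (R2) and (R3), every realization of $\mathfrak{U}_k[q]$ has the following property.

\begin{definition}{(\textbf{Rich Teams})}
A team $A$ is \textit{rich} if, whenever $s\in A$ and a closure system $\cL$ agrees with $\cL_s$ on $Z\neq V$, there are at least $q$ rows $s'=_Zs$ with $\cL_{s'}=\cL$.
\end{definition}

A \textit{$Y$-face} of $A$ is a restriction $s\restriction Y$ with $s\in A$ and $Y\in\cL_s$. The set $Y$ is then closed at every row extending this face. A rich team has $Y$-faces for every $Y$, as we see by taking $Z=\emptyset$ and the power set of $V$ for $\cL$. The \textit{link} of a $W$-face, for $W\neq V$, is the team on $V\setminus W$ obtained by selecting the rows that extend the face and deleting the columns in $W$.

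\begin{lemma}{\textbf{Link Lemma}}\\
Every link of a rich team is rich.
\end{lemma}
\begin{proof}
Let $s$ extend the given $W$-face. In the link, its closure system is $\cK_s=\{Y\subseteq V\setminus W\mid W\cup Y\in\cL_s\}$. Let $\cK$ be a closure system on $V\setminus W$ that agrees with $\cK_s$ on $Z_0\neq V\setminus W$. Put $Z:=W\cup Z_0$ and
\[\cL:=\cL_s|Z\;\cup\;\{W\cup Y\mid Y\in\cK\}.\]
For $Y\in\cK$ we have $(W\cup Y)\cap Z=W\cup(Y\cap Z_0)\in\cL_s|Z$. It follows that $\cL$ is closed under intersection and agrees with $\cL_s$ on $Z$. Since $\cK_s|Z_0\subseteq\cK$, the members of $\cL$ that contain $W$ are exactly the sets $W\cup Y$ with $Y\in\cK$. So the $q$ rows $s'=_Zs$ with closure system $\cL$ give $q$ rows of the link with closure system $\cK$, all agreeing with $s$ on $Z_0$.
\end{proof}

For a finite rich team, let $\phi(Y)$ be the logarithm to base $q$ of its number of $Y$-faces. Let $\alpha_n$ be the least value of $\phi(\{x\})$ over all finite rich teams on $n$ variables and all their variables $x$. Such teams exist by Theorem \ref{thm:upper}. The numbers $\alpha_n$ may depend on $q$, but our bounds on them will not.

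\begin{lemma}{\textbf{Chain Lemma}}\\
In a finite rich team on $k$ variables, let $W\subseteq Y$. Every $W$-face extends to at least $q^{a}$ different $Y$-faces, where $a=\sum_{n=k-|Y|+1}^{k-|W|}\alpha_n$.
\end{lemma}
\begin{proof}
For $x\notin W$, the $(W\cup\{x\})$-faces extending a $W$-face correspond to the $\{x\}$-faces of its link. By the Link Lemma there are at least $q^{\alpha_{k-|W|}}$ of these. Now add the variables of $Y\setminus W$ one at a time.
\end{proof}

\begin{lemma}{\textbf{Doubling Lemma}}\\
We have $\alpha_1\geq1$, and $\alpha_k\geq1+\sum_{n=2}^{k-1}\alpha_n$ for $k\geq2$. Hence $\alpha_k\geq2^{k-2}$ for $k\geq2$.
\end{lemma}
\begin{proof}
A rich team has at least $q$ rows, so $\alpha_1\geq1$. Let $k\geq2$, and take a finite rich team and a variable $x$. Put $Y:=V\setminus\{x\}$, and fix $z\in Y$ and a $\{z\}$-face. By the Chain Lemma this face extends to at least $q^a$ different $Y$-faces $s\restriction Y$, where $a=\sum_{n=2}^{k-1}\alpha_n$. By richness, each of these extends to $q$ rows with closure system $\cL_s|Y\cup\{\{x\},V\}$.

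We obtain at least $q^{a+1}$ rows with the same $z$-value. At each of them $\{x,z\}$ is a key, so their $x$-values are distinct. At each of them $\{x\}$ is closed, so these values are $\{x\}$-faces.
\end{proof}

Doubling is all that the basic Shannon inequalities suggest. Indeed, for every closure system the function $X\mapsto2^{k-1}-\lfloor2^{k-1-|\cl(X)|}\rfloor$ is monotone and submodular, and on closed sets it equals the lower bound on $\phi$ just obtained. To go further we use an inequality that does not follow from these two properties. Write $H(134)$ for the joint entropy of $\xi_1,\xi_3,\xi_4$, and so on.

\begin{theorem}{\textbf{Zhang--Yeung} \cite{ZY}}\\
Any finitely valued random variables $\xi_1,\dots,\xi_4$ satisfy
\[2I(\xi_3;\xi_4)\leq I(\xi_1;\xi_2)+I(\xi_1;\xi_3\xi_4)+3I(\xi_3;\xi_4\mid\xi_1)+I(\xi_3;\xi_4\mid\xi_2).\]
Written out in entropies, this says
\begin{multline}\label{eq:zy}
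H(1)+2H(3)+2H(4)+H(12)+4H(134)+H(234)\\
\leq3H(13)+3H(14)+3H(34)+H(23)+H(24).
\end{multline}
\end{theorem}

We apply it to rows whose closed sets form the V\'amos configuration of matroid theory, in which five of the six pairs among four variables are closed.

\begin{lemma}{\textbf{V\'amos Lemma}}\\
For $k\geq8$ we have $\alpha_k\geq\frac{11}{5}\sum_{n=6}^{k-2}\alpha_n$.
\end{lemma}
\begin{proof}
Take a finite rich team and a variable $x$. Among the two-element subsets of $V\setminus\{x\}$, choose $W$ with $\phi(W)$ maximal. Choose distinct $v_1,\dots,v_4\notin W\cup\{x\}$, and put $U:=V\setminus\{x,v_1,\dots,v_4\}$. Then $W\subseteq U$ and $|U|=k-5$, so the Chain Lemma gives
\begin{equation}\label{eq:chain}
\phi(U)-\phi(W)\;\geq\;\sum_{n=6}^{k-2}\alpha_n.
\end{equation}
Let $\mathcal{V}$ consist of the singletons of $x,v_1,\dots,v_4$ and of all pairs $\{v_i,v_j\}$ except $\{v_1,v_2\}$. For each $U$-face $s\restriction U$, the family $\cL_s|U\cup\mathcal{V}\cup\{V\}$ is a closure system that agrees with $\cL_s$ on $U$. By richness we can choose one row that extends the face and has this closure system.

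Draw one of the chosen rows uniformly at random. Let $\xi_i$ be its value at $v_i$ and $\xi$ its value at $x$, and take entropies to base $q$. The whole row has entropy $\phi(U)$. We make three observations.
\begin{itemize}
\item[(i)] A set that is a key at all chosen rows separates them, so its values have entropy $\phi(U)$. Thus $H(12)=H(134)=H(234)=\phi(U)$.
\item[(ii)] Each $\{x,v_i\}$ is such a key, and $\xi$ ranges over $\{x\}$-faces. Thus $H(i)\geq H(\xi,\xi_i)-H(\xi)\geq\phi(U)-\phi(\{x\})$.
\item[(iii)] Each pair on the right of (\ref{eq:zy}) is closed at all chosen rows, so its values are faces. By the choice of $W$, their entropy is at most $\phi(W)$.
\end{itemize}
Substituting into (\ref{eq:zy}) gives $5(\phi(U)-\phi(\{x\}))+6\phi(U)\leq11\phi(W)$. Hence $\phi(\{x\})\geq\frac{11}{5}(\phi(U)-\phi(W))$, and (\ref{eq:chain}) finishes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}{\textbf{Degree of Local Dependence}}\\
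For all $k\geq1$ we have $2^{k-1}\leq c(k)<2\cdot k!$. Moreover:
\begin{itemize}
\item[(i)] $c(1)=1$, $c(2)=2$ and $c(3)=4$;
\item[(ii)] $c(k)>2^{k-1}$ for all $k\geq11$;
\item[(iii)] $c(k)\geq16\,\gamma^{k-6}$ for all $k\geq6$, where $\gamma=(5+7\sqrt5)/10>2.06$.
\end{itemize}
\end{theorem}
\begin{proof}
The Chain Lemma with $W=\emptyset$ and $Y=V$ gives $N(\mathfrak{U}_k[q])\geq q^{\alpha_1+\dots+\alpha_k}$. For fixed $k$, the pattern $\mathfrak{U}_k[q]$ has $O(q)$ types. So any lower bound on $\alpha_1+\dots+\alpha_k$ that holds for all $q\geq2$ is a lower bound on $c(k)$.

The Doubling Lemma gives the bound $1+\sum_{n=2}^k2^{n-2}=2^{k-1}$. Together with Theorem \ref{thm:upper}, this proves the first statement and (i). For (ii), the V\'amos Lemma improves one summand:
\[\alpha_{11}\geq\tfrac{11}{5}(16+32+64+128)=528>2^9.\]
For (iii), put $S_k:=\sum_{n=6}^k\alpha_n$. Then $S_6\geq16$ and $S_7\geq48>16\gamma$, and $S_k\geq S_{k-1}+\frac{11}{5}S_{k-2}$ for $k\geq8$. Since $\gamma^2=\gamma+\frac{11}{5}$, induction gives $S_k\geq16\gamma^{k-6}$.
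\end{proof}

\section{Characterization}
For colourings of a single closure system, entropy determines the degree exactly. Let $\fP_\cL$ be the pattern with one type and closure system $\cL$, and put $N_\cL(q):=N(\fP_\cL[q])$. The pattern $\fP_\cL[q]$ is global and has $q$ types. A realization is a table with exactly the dependencies of $\cL$ at every row, coloured so that all $q$ colours occur in every $=_Z$-class for every closed $Z\neq V$.

A function $h$ on the subsets of $V$ is \textit{entropic} if $h(X)=H((\xi_x)_{x\in X})$ for some finitely valued random variables $\xi_x$. It is \textit{almost entropic} if it is a limit of entropic functions. The almost entropic functions are monotone and submodular, and form a closed convex cone \cite{Yeu}. We use the following result.

\begin{theorem}{\textbf{Chan--Yeung} \cite{CY}}\\
For every almost entropic $h$ and every $\varepsilon>0$, there are a finite group $G$, subgroups $(G_x)_{x\in V}$ and a number $\lambda>0$ with $|\lambda^{-1}\log_2[G:G_X]-h(X)|\leq\varepsilon$ for all $X\subseteq V$. Here $G_X=\bigcap_{x\in X}G_x$ and $G_\emptyset=G$.
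\end{theorem}

\begin{definition}{(\textbf{Entropic Degree})}
An almost entropic $h$ is \textit{admissible} for $\cL$ if $h(X)=h(\cl(X))$ for all $X$, and $h(V)-h(Z)\geq1$ for all closed $Z\neq V$. Let $\delta(\cL)$ be the infimum of $h(V)$ over all admissible $h$.
\end{definition}

\begin{theorem}\label{thm:entropy}{\textbf{Entropy Characterization}}\\
For every closure system $\cL$ the infimum $\delta(\cL)$ is attained, and $N_\cL(q)=q^{\delta(\cL)+o(1)}$ as $q\to\infty$.
\end{theorem}
\begin{proof}
($\geq$)\quad For $q\geq2$, draw a row uniformly from a finite realization $A$ of $\fP_\cL[q]$. Let $h(X)$ be the entropy to base $q$ of its restriction to $X$. The values on $X$ determine those on $\cl(X)$, and every $=_Z$-class with $Z\neq V$ closed has at least $q$ rows. So $h$ is admissible and $|A|=q^{h(V)}\geq q^{\delta(\cL)}$. In particular admissible functions exist. They form a closed set and satisfy $0\leq h(X)\leq h(V)$, so the infimum is attained.

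($\leq$)\quad Let $h$ be admissible. Take $\varepsilon>0$ so small that $\sigma:=(2^{k+1}+3)\varepsilon<1$, and take $G$, $G_x$ and $\lambda$ from the Chan--Yeung theorem. For large $n$ put $\ell:=n\lambda$, and let $A_0$ be the team of all rows $x\mapsto gG_x^n$ with $g$ in the direct power $G^n$. Its number of $=_X$-classes is $[G:G_X]^n$, which lies between $2^{\ell(h(X)-\varepsilon)}$ and $2^{\ell(h(X)+\varepsilon)}$. We modify $A_0$ in four steps.

First we make the dependencies exact. Every $=_X$-class splits into $[G_X:G_{\cl(X)}]^n\leq2^{2\varepsilon\ell}$ classes of $=_{\cl(X)}$. Number these subclasses within each class. Every row thereby receives one number for each $X\subseteq V$. Let $A_1$ consist of the rows with a most frequent tuple of numbers. In $A_1$, agreement on $X$ implies agreement on $\cl(X)$, and
\[|A_1|\geq2^{\ell(h(V)-(2^{k+1}+1)\varepsilon)}.\]

Next we remove small classes. Put $Q:=2^{\ell(1-\sigma)}$. As long as some closed $Z\neq V$ has a non-empty $=_Z$-class with fewer than $Q$ remaining rows, delete those rows. Each class is deleted at most once, and $h(Z)\leq h(V)-1$. So the number of deleted rows is at most
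\[2^kQ\,2^{\ell(h(V)-1+\varepsilon)}\;\leq\;2^{k-\varepsilon\ell}|A_1|.\]
For large $n$, a non-empty team $A_2$ remains.

Now colour the rows of $A_2$ independently and uniformly with $q_n:=\lfloor Q/\ell^2\rfloor$ colours. For closed $Z\neq V$, a given $=_Z$-class of $A_2$ misses a given colour with probability at most $\exp(-\ell^2)$. There are $2^{O(\ell)}$ pairs of a class and a colour. So for large $n$, some colouring shows all colours in all these classes.

Finally we remove unwanted dependencies. Fix a finite realization $B$ of $\fP_\cL$, independently of $n$. Form the team of all rows $x\mapsto(s(x),b(x))$ with $s\in A_2$ and $b\in B$, and give such a row the colour of $s$. Both factors obey the dependencies of $\cL$, and varying $b$ refutes every other dependency at every row. Thus we have a realization of $\fP_\cL[q_n]$, and $N_\cL(q_n)\leq|B|\,2^{\ell(h(V)+\varepsilon)}$.

Merging colours shows that $N_\cL$ is non-decreasing. Since $\log q_{n+1}/\log q_n\to1$, it follows that
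\[\limsup_{q\to\infty}\;\log_qN_\cL(q)\leq\frac{h(V)+\varepsilon}{1-\sigma}.\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

Write $h(Y\mid X):=h(X\cup Y)-h(X)$. By submodularity this quantity does not increase when $X$ grows.

\begin{proposition}\label{prop:matroid}
Let $\cL$ be the family of flats of a loopless matroid on $V$ of rank $r$. Then $\delta(\cL)\geq r$, with equality iff the rank function of the matroid is almost entropic.
\end{proposition}
\begin{proof}
Let $h$ be admissible and let $B=\{b_1,\dots,b_r\}$ be a basis. Each set $B\setminus\{b_i\}$ has a closure other than $V$, so
\[h(b_i\mid b_1,\dots,b_{i-1})\;\geq\;h(b_i\mid B\setminus\{b_i\})\;\geq\;1.\]
Summing gives $h(V)=h(B)\geq r$. If $h(V)=r$, every summand equals $1$. Any independent set $I$ is an initial segment of some ordered basis, so then $h(I)=|I|$. As $h$ is invariant under closure, it is the rank function. Since the infimum is attained, $\delta(\cL)=r$ implies that the rank function is almost entropic. Conversely, an almost entropic rank function is admissible.
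\end{proof}

\begin{corollary}{\textbf{Unary and Global Dependence}}\\
For all $k\geq1$ we have $c_{un}(k)=k$ and $3^{\lfloor k/3\rfloor}\leq c_{gl}(k)\leq2^k-1$. In particular $c(k)/c_{gl}(k)=\Omega(1.03^k)$.
\end{corollary}
\begin{proof}
The upper bounds are in Theorem \ref{thm:upper}, and the last statement follows from them by Theorem \ref{thm:lower}. For the lower bounds we use Theorem \ref{thm:entropy}. The power set of $V$ is closed under unions and is the family of flats of the free matroid, so $c_{un}(k)\geq k$.

Next, choose disjoint triples $B_1,\dots,B_n\subseteq V$ with $n=\lfloor k/3\rfloor$. Let $\cL$ consist of $V$ and the sets that contain none of these triples, and let $h$ be admissible. Suppose that $W$ consists of two elements from each of $B_1,\dots,B_{i-1}$. As $B_i$ is a key, the chain rule and submodularity give
\[h(V\mid W)=h(B_i\mid W)\geq\sum_{b\in B_i}h\big(b\mid W\cup(B_i\setminus\{b\})\big)=\sum_{b\in B_i}h\big(V\mid W\cup(B_i\setminus\{b\})\big).\]
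Starting from $W=\emptyset$, we bound $h(V)$ from below by a sum of $3^n$ terms $h(V\mid Z)$ with $Z\neq V$ closed. Hence $\delta(\cL)\geq3^n$.
\end{proof}

\begin{corollary}{\textbf{Undecidability of the Degree}}\\
There is no algorithm that, given a finite set $V$, a closure system $\cL$ on $V$ and an integer $r$, decides whether $N_\cL(q)\leq q^{r+o(1)}$.
\end{corollary}
\begin{proof}
Yashfe \cite{Yas} proved that it is undecidable whether the rank function of a given finite matroid is almost entropic. Deleting loops does not affect this property, and matroids of rank $0$ have it. For a loopless matroid of rank $r\geq1$ with family of flats $\cL$, the property is equivalent to $N_\cL(q)\leq q^{r+o(1)}$ by Theorem \ref{thm:entropy} and Proposition \ref{prop:matroid}.
\end{proof}

\section{Conclusion}
For a fixed number of variables, every dependence model with finitely many bisimulation types has a bisimilar copy of size polynomial in the number of types. Although LFD cannot count and does not mention probabilities, the degree of this polynomial is constrained by information inequalities, including non-Shannon ones. We determined the degree exactly for unary dependence and for at most three variables, and showed that local dependence forces a degree exponentially larger than global dependence does.

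Our bounds on $c(k)$ do not meet for $k\geq4$. The first $k$ with $c(k)>2^{k-1}$ lies between $4$ and $11$, and we do not know which it is. We also do not know whether $c(k)=2^{O(k)}$. Linear strategies of that dimension would prove it, while other information inequalities may raise the base $\gamma$. Finally, Theorem \ref{thm:entropy} covers colourings of a single closure system. To extend it to local patterns, one would have to match the distributions that rows with different dependencies induce on their common faces, and equality of entropies does not guarantee this.

\begin{thebibliography}{99}
\bibitem{ANS} M. Abo Khamis, H. Q. Ngo \& D. Suciu (2017): \emph{What Do Shannon-type Inequalities, Submodular Width, and Disjunctive Datalog Have to Do with One Another?} In: PODS 2017.
\bibitem{BvB} A. Baltag \& J. van Benthem (2021): \emph{A Simple Logic of Functional Dependence}. Journal of Philosophical Logic 50.
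\bibitem{BGO} V. B\'ar\'any, G. Gottlob \& M. Otto (2014): \emph{Querying the Guarded Fragment}. Logical Methods in Computer Science 10(2).
\bibitem{BIKL} A. Beimel, Y. Ishai, E. Kushilevitz \& H. Li (2025): \emph{Cryptography with Weak Privacy}. Cryptology ePrint Archive 2025/1978.
\bibitem{BCK} J. van Benthem, B. ten Cate \& R. Koudijs (2022): \emph{Local Dependence and Guarding}. arXiv:2206.06046.
\bibitem{CY} T. H. Chan \& R. W. Yeung (2002): \emph{On a Relation between Information Inequalities and Group Theory}. IEEE Transactions on Information Theory 48(7).
\bibitem{Erd} P. Erd\H{o}s (1963): \emph{On a Problem in Graph Theory}. The Mathematical Gazette 47.
\bibitem{Fiuk} O. Fiuk (2026): \emph{Random Models and the Guarded Fragment}. arXiv:2601.05247.
\bibitem{FKM} O. Fiuk, E. Kiero\'nski \& V. Michielini (2024): \emph{On the Complexity of Maslov's Class $\overline{\mathrm{K}}$}. In: LICS 2024.
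\bibitem{GT} T. Gogacz \& S. Toru\'nczyk (2017): \emph{Entropy Bounds for Conjunctive Queries with Functional Dependencies}. In: ICDT 2017.
\bibitem{GP} E. Gr\"adel \& P. P\"utzst\"uck (2021): \emph{Logics of Dependence and Independence: The Local Variants}. arXiv:2102.10368.
\bibitem{IL} A. Israeli \& M. Li (1993): \emph{Bounded Time-Stamps}. Distributed Computing 6(4).
\bibitem{ISN} M. Ito, A. Saito \& T. Nishizeki (1987): \emph{Secret Sharing Scheme Realizing General Access Structure}. In: IEEE Globecom 1987.
\bibitem{Kou} R. Koudijs (2021): \emph{Finite Model Property and Bisimulation for LFD}. In: GandALF 2021, arXiv:2109.08313. Extended version: arXiv:2107.06042.
\bibitem{KT} A. Kupavskii \& N. Terekhov (2026): \emph{Almost Entropic Matroids and $(k,L)$-Systems}. arXiv:2610.27892.
\bibitem{Yas} G. Yashfe (2025): \emph{On the Recognition Problem for Limits of Entropy Functions}. arXiv:2509.06302.
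\bibitem{Yeu} R. W. Yeung (2008): \emph{Information Theory and Network Coding}. Springer.
\bibitem{ZY} Z. Zhang \& R. W. Yeung (1998): \emph{On Characterization of Entropy Function via Information Inequalities}. IEEE Transactions on Information Theory 44(4).
\end{thebibliography}
\end{document}
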